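# Safe Adaptation with Drifting Multiplicative Uncertainties: Sharp Limits on Estimation Lag and Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** How fast and how accurate must adaptation be to guarantee safety? We study control-affine systems with one safety index $\phi$ and bounded $L_f\phi$. The coefficient $L_g\phi\in\mathbb R^m$ is unknown, is bounded above and away from zero, and changes at relative rate at most $\omega$. An estimator reports it with lag $\tau$ and relative error $\epsilon$. Safety is required from states that start a finite margin inside the safe set. For $m\ge2$, filters that enforce the safety inequality for every consistent model need $\omega\tau+\arcsin\epsilon<\pi/2$. We prove that an explicit linear predictor, with sufficiently large bounded inputs, guarantees safety whenever $\omega\tau<\pi$ and

$$\epsilon^2<\max_{\pi/2\le\vartheta\le\pi}\Big(1-\frac{\omega^2\tau^2}{\vartheta^2}\Big)\sin^2\vartheta .$$

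If $\omega\tau\ge\pi$ and $m\ge2$, no controller whose information is all delayed by $\tau$ is safe. Above the error bound, no controller driven by the estimate alone is safe once $m$ is large. For exact lagged estimates, $m\ge2$ and fixed gain bounds, the least sufficient input bound has order $(\pi-\omega\tau)^{-2}$.

## 1. INTRODUCTION

A robot that adapts acts on a model that is always somewhat wrong and somewhat out of date. Loads shift, actuators degrade and people move while sensors and estimators catch up. Since safety must be maintained in the meantime, a designer needs to know how much error and how much lag can be tolerated. This paper studies that question when the uncertainty multiplies the control input.

Energy function methods describe safety by a scalar index $\phi$ and choose inputs that decrease it near the boundary of the safe set, as in Liu and Tomizuka (2014) and Ames et al. (2019). Unknown parameters in the drift are treated by Taylor and Ames (2020) and Lopez et al. (2021). For multiplicative uncertainty, Noren et al. (2021) introduced the Robust Safe Set Algorithm (RSSA). It takes a set of models from an adaptive estimator and finds one input that is safe for all of them. They prove feasibility when all possible values of $L_g\phi$ make uniformly acute angles with one another, and they leave input limits open.

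Later work has sharpened this approach. Wei et al. (2022) solve the robust constraint exactly for convex uncertainty and include input limits. Castañeda et al. (2021) study its feasibility for Gaussian process models. Mesbah and Verginis (2026) learn the model set online and rely on an input channel while the data fix the sign of its effect. Ray et al. (2024) allow an unknown drift but assume that the singular vectors of $g$ are known. Each of these methods needs an input that is known to help at the present instant. Extremum seeking copes with unknown, time-varying control directions (Scheinker and Krstić, 2013), but through fast feedback without delay. Exact limits of adaptation are known for some scalar plants with known input gain (Xie and Guo, 2000; Ho, 2026). We know of no corresponding limit on the lag with which a drifting control direction is learned.

This paper shows that an input known to help is not necessary. The proposed Predictor Safe Set Algorithm (PSSA) may push in the wrong direction at any given instant. However, a coefficient with limited drift rate cannot make it wrong often enough, and the resulting guarantee is deterministic. For one safety index, under the bounds of Section 2 and with a finite initial margin, we prove the following.

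1. PSSA is safe when $\omega\tau<\pi$ and the error lies below an explicit curve, given enough input authority (Theorem 1). This includes cases in which the robust set of safe control is empty at all times.
2. The lag limit is exact for every $m\ge2$ when all information is delayed. The error curve is the best one valid for all $m$ among laws driven by the estimate (Theorem 2).
3. Under compact convex input limits, an averaged inequality is necessary and sufficient for safety on any compact, shift-invariant class of input-independent signals (Theorem 3). For exact lagged estimates, it gives the required input size up to a factor depending only on the gain bounds (Theorem 4).

The tools have classical sources. The predictor is a smoothed $H^\infty$ solution for a pure delay, of the kind found by Foias et al. (1986). The constant $\pi$ is the one in Bohman's (1960) extremal problem for positive definite functions. The random adversaries follow the idea of evasion games with information lag (Dubins, 1957). Theorem 3 is analogous to no-arbitrage theorems with delayed information (Kabanov and Stricker, 2006).

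## 2. PROBLEM DESCRIPTION

Consider the system

$$\dot x=f(x)+g(x)u,\qquad u\in\mathbb R^m, \tag{1}$$

where $f$ and $g$ are unknown, and $x$ includes the environment and any drifting parameters. A continuously differentiable safety index $\phi$ is given, and the goal is to keep $\phi\le0$. Along a trajectory, write $\phi(t)=\phi(x(t))$, $a=L_f\phi$ and $b=(L_g\phi)^T$. Then

$$\dot\phi=a(t)+b(t)\cdot u(t). \tag{2}$$

Fix positive constants $W,\omega,\tau$ and $\beta\le\bar\beta$. A plant is *admissible* if its solutions exist for all $t\ge0$ and, along each of them, $b$ is Lipschitz and

$$|a|\le W,\qquad \beta\le\|b\|\le\bar\beta,\qquad \|\dot b\|\le\omega\|b\|\ \text{ a.e.} \tag{3}$$

The direction of $b$ is unrestricted. The positive results use (3) only along the closed-loop trajectory.

Following Noren et al. (2021), we treat the adaptation mechanism as a module ADAPT. For $t\ge\tau$ it supplies a measurable estimate $\hat b$ with

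$$\|\hat b(t)-b(t-\tau)\|\le\epsilon\|b(t-\tau)\|,\qquad 0\le\epsilon<1. \tag{4}$$

We set $\hat b=0$ before time $\tau$ and write $\nu=\omega\tau$.

Control laws are deterministic and produce locally bounded measurable inputs. We distinguish three kinds.

- An *estimate-driven* law computes $u(t)$ from $\hat b$ on $[0,t]$.
- An *index-feedback* law uses only $\phi$ on $[0,t-\tau]$, so it must do its own estimation.
- A *full-information* law may use $x$, $a$ and $b$ on $[0,t-\tau]$.

**Definition 1 (Safe law).** A law is safe, with slack $M$ and rate $\eta>0$, if

$$\phi(t)-\phi(s)\le M-\eta(t-s),\qquad 0\le s\le t, \tag{5}$$

for every admissible plant, every initial state and every estimate satisfying (4).

A safe law keeps $\phi\le0$ when $\phi(0)\le-M$. From any other state it brings the system to $\{\phi\le0\}$ in finite time and keeps it there. Our impossibility results for (1) do not depend on the exact form of (5), since they show that $\phi$ is unbounded above.

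Definition 1 extends the Composite Safety Index of Noren et al. (2021). It holds exactly when some $\phi_\alpha(t)\in[0,M]$ makes $\phi+\phi_\alpha+\eta t$ nonincreasing. One may take

$$\phi_\alpha(t)=M+\min_{0\le s\le t}\big(\phi(s)+\eta s\big)-\phi(t)-\eta t .$$

Here the controller need not know the current value of $\phi_\alpha$.

## 3. REVIEW OF ROBUST SAFE CONTROL

Let $m\ge2$, and let $\Sigma(t)$ be the set of values of $b(t)$ consistent with the estimates received so far. The robust set of safe control is

$$\bar{\mathcal U}_S(t)=\{u:\ W+b'\cdot u\le-\eta\ \text{ for all } b'\in\Sigma(t)\}. \tag{6}$$

By (3) and (4), each element of $\Sigma(t)$ lies within the angle $\nu+\arcsin\epsilon$ of $\hat b(t)$.

This bound is attained. Suppose the estimate has been constant, with norm $\beta\sqrt{1-\epsilon^2}$. Every constant vector of norm $\beta$ within the angle $\arcsin\epsilon$ of it is consistent with the data. That vector can then turn through $\nu$ during the last $\tau$ seconds.

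Hence the acute-angle condition of RSSA is assured only if $\nu+\arcsin\epsilon<\pi/4$. The set (6) is nonempty for all data if and only if $\nu+\arcsin\epsilon<\pi/2$.

If $\nu\ge\pi/2$, any past can be continued by a quarter turn in either sense. Then $\Sigma(t)$ contains two opposite vectors, and (6) is empty at every instant, even with exact estimates.

## 4. PREDICTOR SAFE SET ALGORITHM

We first design a predictor whose output is positively correlated with $b$ over every long interval. We then use it for safe control and show that its range of validity cannot be enlarged in general.

### 4.1 Predictor Design

For $0<\nu<\pi$, define $\epsilon^*(\nu)>0$ by

$$\epsilon^*(\nu)^2=\max_{\pi/2\le\vartheta\le\pi}\Big(1-\frac{\nu^2}{\vartheta^2}\Big)\sin^2\vartheta . \tag{7}$$

The objective has positive derivative at $\pi/2$, is positive just below $\pi$, and vanishes at $\pi$. Any maximizer $\vartheta$ is therefore interior. Fix one and put

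$$k=\frac{\vartheta}{\tau},\qquad c=\frac{k}{\sin\vartheta},\qquad \gamma=-k\cot\vartheta>0. \tag{8}$$

Then $c^2=k^2+\gamma^2$ and $\epsilon^*(\nu)^2=1-(\omega^2+\gamma^2)/c^2$.

Given a smoothing constant $h>0$, define the prediction $p$ by $p=0$ before time $\tau$ and

$$hc\,p(t)+c^2\int_0^\tau\Big(\frac{\sin ks}{k}-h\cos ks\Big)\,p(t-\tau+s)\,ds=\hat b(t). \tag{9}$$

This equation gives $p(t)$ from the current estimate and the last $\tau$ seconds of $p$. It acts on each input channel separately.

**Lemma 1 (Stability and prediction error).** There is a finite signed measure $\mu$ on $[\tau,\infty)$, with finite first absolute moment, such that $p=\mu*\hat b(\cdot+\tau)$. Its Laplace transform $H$ satisfies

$$|1-H(i\xi)|\le(h+1/c)\sqrt{\xi^2+\gamma^2},\qquad \xi\in\mathbb R. \tag{10}$$

See Appendix A for the proof. When $h$ is small, (10) says that the prediction error has less energy than the signal, provided the root-mean-square frequency of the signal is at most $\omega$. This forces a positive correlation.

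**Lemma 2 (Correlation inequality).** Let $b$ be Lipschitz, with $\|b\|\le\bar\beta$ and $\|\hat b\|\le2\bar\beta$. Put $e(t)=\hat b(t+\tau)-b(t)$. There is a constant $C$, depending only on $k,h,\tau$, such that for all $0\le s\le t$,

$$2\int_s^t b\cdot p\ \ge\ \int_s^t\Big[\|b\|^2-\|e\|^2-(h+1/c)^2\big(\|\dot b\|^2+\gamma^2\|b\|^2\big)\Big]-C\bar\beta^2 . \tag{11}$$

See Appendix B for the proof.

### 4.2 Safe Control Synthesis

Suppose $\epsilon<\epsilon^*(\nu)$. Choose $h$ small enough that

$$\rho:=1-\epsilon^2-(h+1/c)^2(\omega^2+\gamma^2)>0 .$$

For a desired rate $\eta>0$, set

$$u=-\lambda p,\qquad \lambda=\frac{2(W+\eta)}{\rho\beta^2},\qquad M=\frac{\lambda C\bar\beta^2}{2}. \tag{12}$$

This input has norm at most $2\lambda\bar\beta\|\mu\|$, where $\|\mu\|$ is the total variation of $\mu$.

Algorithm 1 uses (12) to supervise a bounded reference control $u^r$. Let $R$ bound $|\dot\phi|$ under either input, and put $M_1=M+R\tau$.

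> **Algorithm 1: Predictor Safe Set Algorithm** (initially disengaged)
>
> 1. Obtain $u^r$ and $\hat b(t)$ from ADAPT. Read $\phi(t-\tau)$ if $t\ge\tau$.
> 2. If disengaged and $\phi(t-\tau)\ge-M_1$, engage and restart (9), taking the present as its time origin.
> 3. If engaged and $\phi(t-\tau)\le-2M_1$, disengage.
> 4. Return $-\lambda p$ if engaged, and $u^r$ otherwise.

**Theorem 1 (Safety guarantee).** Assume (3), (4), $\nu<\pi$ and $\epsilon<\epsilon^*(\nu)$. Then the estimate-driven law (12) is safe with slack $M$ and rate $\eta$. The slack and the input bound do not depend on $m$. Under Algorithm 1, $\phi(0)\le-M_1$ implies $\phi(t)\le0$ for all $t$. From any initial state, $\phi(t)\le0$ for all sufficiently large $t$.

See Appendix D for the proof.

### 4.3 Limits of Safe Adaptation

The hardest plants are built from pulses whose signs become known too late. Let $\psi\ge0$ be Lipschitz and supported in an interval of length $L$, and let $2\le n\le m$. For $j\in\mathbb Z$, put

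$$t_j=jL/n,\qquad \psi_j(t)=\psi(t-t_j),\qquad N=\Big(\sum_j\psi_j^2\Big)^{1/2}.$$

Let $\mathbf e_i$ denote the coordinate vectors. For signs $\sigma_j=\pm1$, consider the plant with state $x=(\phi,r)$, initial clock $r(0)=0$, and

$$\dot\phi=W+b_\sigma(r)\cdot u,\qquad \dot r=1,\qquad b_\sigma=\frac{\beta}{N}\sum_j\sigma_j\psi_j\,\mathbf e_{1+(j\bmod n)}. \tag{13}$$

**Lemma 3 (Hidden signs).** Suppose that $N>0$ and $\sum_j\dot\psi_j^2\le\omega^2N^2$ almost everywhere. Then every plant (13) is admissible.

Suppose also that the data used by a law do not depend on $\sigma_j$ before time $t_j+\tau$. Let $\bar q$ be the mean of the periodic function

$$q(t)=\frac{\beta}{N(t)}\sum_{j:\ t_j+\tau\le t}\psi_j(t).$$

If $q\equiv0$, or if $\|u\|\le\bar u$ with $\bar u\bar q<W$, then $\sup_t\phi(t)=\infty$ for some choice of signs.

See Appendix C for the proof. Together with Theorem 1, the next theorem is the main result.

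**Theorem 2 (Sharp limits on lag and error).**

1. Let $m\ge2$. If $\omega\tau<\pi$, a bounded safe index-feedback law exists. If $\omega\tau\ge\pi$, every full-information law, bounded or not, has $\sup_t\phi(t)=\infty$ on some admissible plant.
2. Let $\nu<\pi$ and $\epsilon>\epsilon^*(\nu)$. For all sufficiently large $m$, every estimate-driven law has $\sup_t\phi(t)=\infty$ for some admissible plant and some estimate satisfying (4).

See Appendix E for the proof. By part 1, the lag limit is the same whether the controller reads one delayed scalar or the whole delayed state and model.

## 5. SAFE ADAPTATION WITH INPUT LIMITS

We now identify the condition that replaces (6) for general uncertainty. Let $U\subset\mathbb R^m$ be nonempty, compact and convex. Let $\mathcal P$ be a nonempty set of continuous signals $w=(a,b,y)$ on $\mathbb R$, where the finite-dimensional vector $y(t)$ is everything reported to the controller at time $t$. Assume that $\mathcal P$ is invariant under time shifts and compact under locally uniform convergence. Such a set can encode nonconvex parameter ranges, drift bounds, coupling between $a$ and $b$, and estimator lag.

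In this setting, a law is a Borel map from $t$ and $y|_{[0,t]}$ to $U$. It is *safe on $\mathcal P$* if, for some $M$ and $\eta>0$,

$$\int_s^t(a+b\cdot u)\le M-\eta(t-s)\qquad\text{for all } w\in\mathcal P,\ 0\le s\le t .$$

This treats the signals as independent of the input. A safe law also protects any closed loop whose signals remain in $\mathcal P$.

For a stationary probability measure $P$ on $\mathcal P$, define

$$J(P)=\mathbb E_P\Big[a(0)+\min_{u\in U}\ u\cdot\mathbb E_P\big[b(0)\mid y(r),\ r\le0\big]\Big]. \tag{14}$$

**Theorem 3 (Exact feasibility condition).** A law that is safe on $\mathcal P$ exists if and only if $J(P)<0$ for every stationary $P$. In that case the supremum of the achievable rates is $-\max_PJ(P)$. Every smaller positive rate is achieved, after an initial waiting period, by a continuous function of finitely many delayed values of $y$.

See Appendix F for the proof. Condition (6) tests an input against the worst value of $b$ at each instant. Condition (14) tests it against the conditional mean of $b$, and only on average.

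**Theorem 4 (Required control authority).** Assume (3), $m\ge2$, $\nu<\pi$ and $\|u\|\le\bar u$. With exact lagged estimates ($\epsilon=0$), a safe estimate-driven law exists if

$$\bar u>\frac{10\pi^2\bar\beta}{\beta}\cdot\frac{W}{\beta(\pi-\nu)^2}.$$

Every full-information law has $\sup_t\phi(t)=\infty$ on some admissible plant if

$$\bar u<\pi\cdot\frac{W}{\beta(\pi-\nu)^2}.$$

Convex prior knowledge of the control direction either removes the lag limit or leaves it unchanged.

**Corollary 1 (Convex priors).** Assume (3), $\epsilon=0$, and $b(t)\in K$ for a known closed convex cone $K\ne\{0\}$. If $K$ contains a two-dimensional subspace, a bounded safe estimate-driven law exists if and only if $\omega\tau<\pi$. Otherwise one exists for every $\tau$.

Both statements are proved in Appendix G.

## 6. ILLUSTRATION FOR A ROBOTIC ARM

Consider an arm $\mathbf M(\theta)\ddot\theta+\mathbf C(\theta,\dot\theta)=\mathbf Bu$ at distance $d$ from a moving obstacle. Take the index $\phi=d_{\min}^2-d^2-k_1\dot d$ of Liu and Tomizuka (2014). Then

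$$b=-k_1\mathbf B^T\mathbf M^{-1}\nabla_\theta d .$$

This vector depends on positions and parameters, so its derivative does not contain the torque. Bounds on speeds and parameter drift give a value of $\omega$ wherever $d$ is smooth and $\|b\|\ge\beta$. Those bounds must be ensured separately. Lag arises when the obstacle is perceived late or when $\mathbf B$ is estimated online.

Table 1 evaluates the conditions of Sections 3 and 4. A dash means that the condition fails even for $\epsilon=0$.

**Table 1.** Supremum of the tolerated relative error $\epsilon$.

| $\omega\tau$ | $\pi/8$ | $\pi/4$ | $\pi/2$ | $3\pi/4$ |
|---|---|---|---|---|
| Acute-angle condition | 0.38 | – | – | – |
| Feasibility of (6) | 0.92 | 0.71 | – | – |
| PSSA | 0.97 | 0.88 | 0.57 | 0.22 |

For example, let $\tau=0.2$ s and $\epsilon=0.5$. The acute-angle condition allows $\omega$ up to about $1.3\ \mathrm{s}^{-1}$, and (6) allows about $5.2\ \mathrm{s}^{-1}$. Evaluating (7) at $\vartheta=2.2$ shows that Theorem 1 covers $\omega=8.6\ \mathrm{s}^{-1}$.

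## 7. CONCLUSIONS AND LIMITATIONS

Under (3), with $m\ge2$, enough input authority and all information delayed by $\tau$, safe adaptation is possible exactly when $\omega\tau<\pi$. This is twice the limit of pointwise robust filtering and four times that of the acute-angle condition. An explicit predictor attains it, together with the best error tolerance that is independent of the number of inputs.

Several limitations remain. We treat one safety index, and the drift bound must cover the magnitude of $b$ as well as its direction. The margin and the inputs can be large near the limits. The error curve is not shown to be sharp for a fixed small $m$, and the case $\epsilon=\epsilon^*(\nu)$ is undecided. The impossibility results do not apply to controllers with faster or richer measurements than those stated. The law in Theorem 4 comes from a minimax argument and is not explicit. No simulations or experiments are reported.

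## Appendix A. PROOF OF LEMMA 1

Put $\Delta(z)=z+\gamma+ce^{-z\tau}$. Direct integration gives the entire function

$$Q(z):=\int_0^\tau\frac{\sin k(\tau-r)}{k}e^{-zr}\,dr=\frac{\Delta(z)}{c(z^2+k^2)}.$$

Equation (9) has the form $hc\,p+\kappa*p=\hat b$, with $\kappa$ bounded and supported in $[0,\tau]$. Write $\mathcal L$ for the Laplace transform. Integration by parts gives

$$\chi(z):=hc+\mathcal L\kappa(z)=c^2(1+hz)Q(z).$$

*Location of zeros.* The following argument is the boundary case of Hayes (1950). Suppose $Q(z)=0$ with $z=\alpha+i\xi$ and $\alpha\ge0$. Then $\Delta(z)=0$, so $|z+\gamma|\le c$. Since $\gamma>0$ and $c^2=k^2+\gamma^2$, this gives $|\xi|\le k$. Also $\xi\ne0$, because $\Delta$ is positive on $[0,\infty)$.

The real and imaginary parts of $\Delta(z)=0$ give

$$\alpha+\gamma=-\xi\cot(\xi\tau).$$

The right side increases strictly with $|\xi|$ on $(0,k]$ and equals $\gamma$ at $|\xi|=k$. Hence $z=\pm ik$. But

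$$\operatorname{Im}\big(e^{ik\tau}Q(ik)\big)=\frac1k\int_0^\tau\sin^2ks\,ds>0,$$

and $Q(-ik)=\overline{Q(ik)}$. Thus $\chi$ has no zero with $\operatorname{Re}z\ge0$.

*Stability.* As $|z|\to\infty$ in $\operatorname{Re}z\ge-1$, we have $\chi(z)\to hc$. So $\chi$ has finitely many zeros there, and none in $\operatorname{Re}z\ge-\delta$ for some $\delta>0$.

The Paley–Wiener theorem states that a kernel $K\in L^1(0,\infty)$ has an integrable resolvent if $1+\mathcal LK\ne0$ on $\operatorname{Re}z\ge0$ (Gripenberg et al., 1990, Chapter 2). Apply it to $e^{\delta r}\kappa(r)/(hc)$. It follows that $1/\chi$ is the transform of a measure on $[0,\infty)$ with a finite exponential moment. Shifting this measure by $\tau$ gives $\mu$, and $H=e^{-z\tau}/\chi$.

*Error bound.* Write $H=H_0/(1+hz)$, where $H_0=(z^2+k^2)e^{-z\tau}/(c\Delta(z))$. Using $c^2-k^2=\gamma^2$, we find

$$1-H_0(z)=\frac{z+\gamma}{c}\,e^{-z\tau}\,\frac{\Delta(-z)}{\Delta(z)}.$$

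Therefore $|1-H_0(i\xi)|=\sqrt{\xi^2+\gamma^2}/c$, including at $\xi=\pm k$ by continuity. Finally, $1-H=(1-H_0+hz)/(1+hz)$, so

$$|1-H(i\xi)|\le|1-H_0(i\xi)|+h|\xi|.$$

This proves (10). ∎

## Appendix B. PROOF OF LEMMA 2

Let $b^\circ$ equal $b$ on $[s,t]$ and fall linearly to zero over an interval of length $\tau$ on each side. Put $e^\circ=e\,\mathbf 1_{[s,t]}$ and $p^\circ=\mu*(b^\circ+e^\circ)$.

Let $B$ and $Z$ be the Fourier transforms of $b^\circ$ and $e^\circ$. At each frequency,

$$2\operatorname{Re}\langle B,H(B+Z)\rangle\ge\big(2\operatorname{Re}H-|H|^2\big)\|B\|^2-\|Z\|^2=\big(1-|1-H|^2\big)\|B\|^2-\|Z\|^2 .$$

By (10) and Plancherel's theorem, (11) holds for $b^\circ,e^\circ,p^\circ$, with integrals over $\mathbb R$ and with $C=0$.

The two ramps contribute at most $8\tau\|\mu\|\bar\beta^2$ to the left side. They contribute at least $-2\tau(h+1/c)^2(\tau^{-2}+\gamma^2)\bar\beta^2$ to the right side.

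The filter inputs $\hat b(\cdot+\tau)$ and $b^\circ+e^\circ$ agree on $[s,t]$, and both are bounded by $2\bar\beta$. By causality,

$$\|p(r)-p^\circ(r)\|\le4\bar\beta\,|\mu|\big((r-s,\infty)\big),\qquad r\in[s,t].$$

Replacing $p^\circ$ by $p$ on $[s,t]$ therefore changes the left side by at most $8\bar\beta^2\int r\,d|\mu|(r)$. Thus (11) holds with

$$C=8\tau\|\mu\|+8\int r\,d|\mu|(r)+2\tau(h+1/c)^2(\tau^{-2}+\gamma^2).\qquad∎$$

## Appendix C. PROOF OF LEMMA 3

Pulses in the same channel do not overlap. Hence the vector $v=\sum_j\sigma_j\psi_j\mathbf e_{1+(j\bmod n)}$ has norm $N$, and $\|\dot v\|^2=\sum_j\dot\psi_j^2$ almost everywhere. The derivative of $v/\|v\|$ has norm at most $\|\dot v\|/\|v\|\le\omega$. So $\|b_\sigma\|=\beta$ and (3) holds.

Set to $+1$ the signs of the pulses that end before time zero. The trajectory on a bounded interval then depends on finitely many signs. Fix any finite set of signs, and draw the others independently and uniformly.

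Take $t$ beyond the supports of the fixed pulses. If $t<t_j+\tau$, then $u(t)$ does not depend on $\sigma_j$, so pulse $j$ contributes zero to $\mathbb E[b_\sigma(t)\cdot u(t)]$. It follows that $\mathbb E\dot\phi(t)=W$ when $q\equiv0$, and that $\mathbb E\dot\phi(t)\ge W-\bar uq(t)$ in the bounded case. In both cases $\mathbb E\phi(t)\to\infty$.

Thus any finite assignment of signs has a finite extension that forces $\phi$ above any given level. Applying this successively to the levels $1,2,\dots$ gives the required sequence. ∎

## Appendix D. PROOF OF THEOREM 1

By (3) and (4), the integrand on the right of (11) is at least $\rho\|b\|^2\ge\rho\beta^2$. Hence

$$\phi(t)-\phi(s)\le W(t-s)-\frac\lambda2\Big(\rho\beta^2(t-s)-C\bar\beta^2\Big)=M-\eta(t-s).$$

None of the constants involves $m$.

Now run Algorithm 1 with $\phi(0)\le-M_1$. For $t\le\tau$ we have $\phi(t)\le-M_1+R\tau=-M$. At any later time when the algorithm is disengaged or just engaging, continuity gives $\phi(t-\tau)\le-M_1$, so again $\phi(t)\le-M$. During an engagement, $\phi$ rises by at most $M$. Thus $\phi\le0$ throughout. The gap between the two thresholds prevents switching times from accumulating.

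If $\phi(0)>-M_1$, the algorithm engages at time $\tau$. By (5) it disengages in finite time, and the preceding argument applies from then on. ∎

## Appendix E. PROOF OF THEOREM 2

**Part 1, $\nu<\pi$.** Choose $0<\epsilon<\epsilon^*(\nu)$ and design (12) with rate $2\eta$. We construct an estimate of norm at most $\bar\beta$. The input (12) is then bounded by $\bar u=2\lambda\bar\beta\|\mu\|$.

Add to (12) a periodic probe that takes the values $A\mathbf e_1,-A\mathbf e_1,\dots,A\mathbf e_m,-A\mathbf e_m$, each for a time $\ell$. In each period, divide the increment of $\phi$ over the $i$th positive pulse by $A\ell$. By (2) and (3), the result differs from $b_i(t)$, for every $t$ in the following period, by at most

$$\frac{W+\bar\beta\bar u}{A}+4m\ell\omega\bar\beta .$$

Choose $A$ large and then $\ell$ small, so that this bound is at most $\epsilon\beta/\sqrt m$ and $A\ell\omega\bar\beta\le2\eta$.

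Project the resulting vector onto the ball of radius $\bar\beta$, which does not increase its error. Use it as $\hat b(t+\tau)$ for $t$ in that following period, and use zero for $t$ in the first period. The estimate depends only on delayed readings of $\phi$, and it satisfies (4) after the first period.

Each pair of opposite pulses lasts $2\ell$ and contributes at most $A\ell^2\omega\bar\beta\le2\ell\eta$ to $\phi$. Incomplete pairs and the first period contribute a bounded amount. Lemma 2 now gives (5) with rate $\eta$ and a larger slack.

**Part 1, $\nu\ge\pi$.** In (13), take $n=2$, $L=\pi/\omega$ and $\psi(t)=\sin\omega t$ on $[0,L]$. Then $N\equiv1$ and $\sum_j\dot\psi_j^2=\omega^2$ almost everywhere.

The sign $\sigma_j$ has no effect on $x$, $a$ or $b$ before time $t_j$. A full-information law therefore cannot use it before $t_j+\tau$. Since $L\le\tau$, we have $q\equiv0$, and Lemma 3 applies.

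**Part 2.** The function $\epsilon^*$ is continuous, so we can choose $0<\omega'<\omega$ with $\epsilon^*(\omega'\tau)<\epsilon$. Define $\vartheta,k,\gamma$ by (7) and (8), with $\omega'$ in place of $\omega$. The first-order condition in (7) reads $\gamma\tau(k^2-\omega'^2)=\omega'^2$. It gives

$$\omega'^2=\frac{k^2\gamma\tau}{1+\gamma\tau},\qquad \epsilon^*(\omega'\tau)^2=\frac{\sin^2\vartheta}{1+\gamma\tau}.$$

Consider the pulse

$$\psi(t)=\begin{cases}e^{\gamma t}\sin\vartheta,&t\le0,\\ \sin k(\tau-t),&0\le t\le\tau,\\ 0,&t\ge\tau.\end{cases}$$

Using $\gamma=-k\cot\vartheta$, we compute

$$\int\psi^2=\frac{1+\gamma\tau}{2\gamma},\qquad \int\dot\psi^2=\frac{k^2\tau}{2},\qquad \int_{-\infty}^0\psi^2=\frac{\sin^2\vartheta}{2\gamma}.$$

Consequently,

$$\int\dot\psi^2<\omega^2\int\psi^2,\qquad \int_{-\infty}^0\psi^2<\epsilon^2\int\psi^2 . \tag{15}$$

Replace the far left tail by a linear ramp to zero, far enough out that (15) still holds. The support now has a finite length $L$.

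Take $n=m$ in (13). The functions $\psi^2$, $\dot\psi^2$ and $\psi^2\mathbf 1_{t<0}$ are piecewise continuous with compact support. Their Riemann sums of mesh $L/m$ therefore converge uniformly in the offset. For large $m$, (15) gives $N>0$ and

$$\sum_j\dot\psi_j^2\le\omega^2N^2\ \text{ a.e.},\qquad \sum_{j:\ t<t_j}\psi_j(t)^2\le\epsilon^2N(t)^2 .$$

Define $\hat b(t+\tau)$ by keeping, in the sum for $b_\sigma(t)$, only the terms with $t_j\le t$. The second inequality is then (4). The normalizer $N$ does not depend on the signs, so $\sigma_j$ does not enter the estimate before time $t_j+\tau$. By then pulse $j$ has ended, so $q\equiv0$ and Lemma 3 applies. ∎

## Appendix F. PROOF OF THEOREM 3

**Necessity.** Let $P$ be stationary. The input $u(t)$ is measurable with respect to the past of $y$. Conditioning on that past gives $\mathbb E_P[a(t)+b(t)\cdot u(t)]\ge J(P)$. A safe law therefore satisfies $tJ(P)\le M-\eta t$ for all $t\geq0$. Hence $J(P)\le-\eta$.

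**Sufficiency.** Let $\mathcal C$ be the convex set of maps

$$F(w)=F_0\big(y(-r_1),\dots,y(-r_l)\big),$$

where $l$ is finite, $r_i\ge0$, and $F_0$ is continuous with values in $U$. Put $G_F(w)=a(0)+b(0)\cdot F(w)$.

We claim that $\inf_{F\in\mathcal C}\mathbb E_PG_F=J(P)$. Conditioning gives the inequality $\ge$. For the reverse, choose a minimizer in (14) that is measurable with respect to the past of $y$. It can be approximated in $L^1(P)$ by continuous functions of finitely many past values of $y$. Projecting these onto $U$ preserves the approximation, and $b(0)$ is bounded. The claim follows. In particular, $J$ is upper semicontinuous.

The stationary measures form a nonempty, convex, weakly compact set, so $J$ attains its maximum. The function $\mathbb E_PG_F$ is affine in each argument and continuous in $P$. For such a function, the minimax theorem of Fan (1953) gives

$$\inf_{F\in\mathcal C}\max_P\mathbb E_PG_F=\max_PJ(P).$$

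Let $0<\eta<-\max_PJ(P)$. Choose $F$ with $\mathbb E_PG_F<-\eta$ for every stationary $P$. Write $S_t$ for the time shift. There is $T_0$ such that

$$\int_0^TG_F(S_tw)\,dt\le-\eta T\qquad\text{for all } T\ge T_0,\ w\in\mathcal P .$$

This is the Krylov–Bogolyubov argument. If it failed, the empirical measures of violating segments with $T\to\infty$ would have a weak limit point. That limit would be stationary and would satisfy $\mathbb E\,G_F\ge-\eta$, a contradiction.

Apply a fixed input from $U$ until time $\max_ir_i$, and then apply $u(t)=F(S_tw)$. The waiting period and intervals shorter than $T_0$ contribute a bounded amount. The law is therefore safe with rate $\eta$. ∎

## Appendix G. PROOFS OF THEOREM 4 AND COROLLARY 1

**Lower bound.** Use the two-channel sine pulses of Appendix E, now with $\tau<L=\pi/\omega$. There are $2\omega/\pi$ pulses per unit time, so

$$\bar q=\frac{2\omega\beta}{\pi}\int_\tau^L\sin\omega t\,dt=\frac{2\beta}{\pi}(1+\cos\nu)\le\frac{\beta(\pi-\nu)^2}{\pi}.$$

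Lemma 3 gives the claim.

**Upper bound.** Let $\mathcal P$ consist of the signals $(W,b,b(\cdot-\tau))$ with $b$ satisfying (3) on $\mathbb R$. The drift bound is equivalent to $\|b(t)-b(s)\|\le\omega\int_s^t\|b\|$ for $s\le t$. This condition is closed, so $\mathcal P$ is compact by the Arzelà–Ascoli theorem.

A law that is safe on $\mathcal P$, started at time $\tau$, is safe for every admissible plant. Indeed, $a\le W$, and $b$ extends as a constant to negative times.

Fix a stationary $P$. Let $\mathcal F_s$ be generated by $b(r)$, $r\le s$, and put

$$b_s(t)=\mathbb E[b(t)\mid\mathcal F_s],\qquad \mathcal E=\mathbb E\|b_0(\tau)\|,\qquad V=\mathbb E\|b(0)\|^2\ge\beta^2 .$$

Then $J(P)=W-\bar u\mathcal E$, so it suffices to bound $\mathcal E$ from below. Using regular conditional distributions, we take each $b_s(\cdot)$ to be Lipschitz and bounded by $\bar\beta$.

Fix $\ell>0$, and put $L=\tau+\ell$ and $D=b_\ell-b_0$. Then

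$$D(0)=0,\qquad \|D\|\le2\bar\beta,\qquad \mathbb E\|D(L)\|\le2\mathcal E .$$

The function $\Phi(t)=\mathbb E\|b_0(t)\|^2$ is nonincreasing, equals $V$ for $t\le0$, and satisfies $\Phi(\tau)\le\bar\beta\mathcal E$. Orthogonality of martingale increments and stationarity give $\mathbb E\|D(t)\|^2=\Phi(t-\ell)-\Phi(t)$. Therefore

$$\mathbb E\int_0^L\|D\|^2=\int_{-\ell}^0\Phi-\int_\tau^L\Phi\ \ge\ \ell(V-\bar\beta\mathcal E). \tag{16}$$

The identity in (16) also holds for the stationary process $(b(t)-b(t-\delta))/\delta$, whose second moment is at most $\omega^2V$. Drop the negative term and let $\delta\downarrow0$. Fatou's lemma gives

$$\mathbb E\int_0^L\|\dot D\|^2\le\ell\omega^2V . \tag{17}$$

The function $D_0(t)=D(t)-(t/L)D(L)$ vanishes at $0$ and $L$. By Wirtinger's inequality and $\|D\|\le2\bar\beta$,

$$\int_0^L\|\dot D\|^2\ge\int_0^L\|\dot D_0\|^2\ge\frac{\pi^2}{L^2}\int_0^L\|D_0\|^2\ge\frac{\pi^2}{L^2}\Big(\int_0^L\|D\|^2-2\bar\beta L\|D(L)\|\Big).$$

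Take expectations and use (16), (17) and $\ell\le L$. This yields

$$\mathcal E\ge\frac{\ell V}{5L\bar\beta}\Big(1-\frac{\omega^2L^2}{\pi^2}\Big).$$

Put $\zeta=(\pi-\nu)/(2\pi)$ and choose $\ell=\pi\zeta/\omega$. Then $\omega L=\pi(1-\zeta)$, and

$$\mathcal E\ge\frac{\beta^2}{5\bar\beta}\cdot\frac{\zeta^2(2-\zeta)}{1-\zeta}\ge\frac{\beta^2(\pi-\nu)^2}{10\pi^2\bar\beta}.$$

Under the stated bound on $\bar u$, every stationary $P$ has $J(P)<0$. Theorem 3 completes the proof. ∎

**Corollary 1.** If $K$ contains a plane through the origin, place the two-channel plant of Appendix E in that plane. Together with Theorem 1, this gives the limit $\omega\tau<\pi$.

Otherwise $K\cap(-K)$ has dimension at most one. Restrict $\mathcal P$ to signals with $b\in K$, and suppose that $\mathcal E=0$ for some stationary $P$. Then $\mathbb Eb(0)=0$. For each $v$ in the dual cone, $v\cdot b(0)$ is nonnegative with mean zero, so it vanishes almost surely. By stationarity and continuity, almost every path of $b$ stays in $K\cap(-K)$.

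If this subspace is $\{0\}$, that contradicts $\|b\|\ge\beta$. If it is a line, each path has constant sign. The sign is known from the past, so $\mathcal E\ge\beta$, again a contradiction.

Thus $\mathcal E>0$ for every stationary $P$. Since $J$ is upper semicontinuous, $\mathcal E$ is lower semicontinuous and has a positive minimum. Theorem 3 applies once $\bar u$ is large enough. ∎
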